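# EXACT FACTOR RECOVERY IN JEPA WORLD MODELS AT FINITE REGULARIZATION WEIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Joint-Embedding Predictive Architecture (JEPA) with a diagonal predictor and the PairSIGReg regularizer is known to identify Gaussian factors with distinct timescales. That guarantee assumes that the encoder loses no information, that the regularizer is exactly zero, and that the representation has the dimension of the state. We remove all three assumptions without changing the objective. For every spectrum of distinct timescales, there is a ***finite regularization weight*** above which the global minimizers, over all square-integrable encoders, are exactly the signed permutations of the factors, with known scales. The squared recovery error of any encoder is then at most $5/\Delta^2$ times its excess objective, where $\Delta$ is the timescale gap. Narrower encoders recover the slowest factors, and in both cases finitely many slices and frequencies suffice. Wider encoders satisfy the same error bound if the frequency distribution has at least exponential tails. The threshold weight comes from a compactness argument and is not explicit. We prove that it cannot be uniform in the width.

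## 1 INTRODUCTION

JEPAs train an encoder so that the representation $y$ of one observation predicts the representation $y'$ of the next. AP-JEPA (Anonymous, 2026) restricts the predictor to be diagonal and minimizes

$$J_\lambda=L_{\rm AP}+\lambda\,\mathcal R_{\rm Pair},\qquad L_{\rm AP}=\sum_j\min_{p\in\mathbb R}\mathbb E(y_j'-p\,y_j)^2, \tag{1}$$

where the regularizer PairSIGReg pushes $y$ to be white and $(y,y')$ to be jointly Gaussian. The main theorem of that paper, its Theorem 2, also appears in Wang & Gao (2026). Among *information-preserving* encoders of the true dimension with $\mathcal R_{\rm Pair}=0$, it shows that the minimizers of $L_{\rm AP}$ are the signed permutations of the factors.

This leaves open what minimizing (1) does. The regularizer is there to stop the encoder from discarding a fast factor in favour of a nonlinear function of a slow one, but the theorem assumes that nothing is discarded. Moreover, a finite weight allows a trade. Mixing an amount $\varepsilon$ of a slow harmonic into a fast coordinate can lower $L_{\rm AP}$ by order $\varepsilon^2$, and it raises the regularizer by at most the same order. For the marginal regularizer SIGReg, the same paper finds spectra at which such deformations are free, so that no weight is large enough.

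We show that for PairSIGReg a finite weight rules out every trade, small or large:

$$J_\lambda(h)-\inf J_\lambda\ \ge\ \frac{\Delta^2}{5}\,\mathrm{err}(h)^2\qquad\text{for every encoder } h\in L^2. \tag{2}$$

Here $\mathrm{err}$ is the coordinate-level recovery error, defined in (5).

Our contributions are:

- We prove (2) for the penalized objective, which gives exact recovery at finite weight with no invertibility or continuity assumption (Theorem 1).
- We cover encoders narrower and wider than the state. When the encoder is not wider, finitely many test frequencies suffice (Theorem 2).
- We show that the constant in (2) is optimal up to the factor 5, and we bound the necessary weight from below (Proposition 2).

## 2 RELATED WORK

**Identifiability of JEPA world models.** Klindt et al. (2026) show that LeJEPA (Balestriero & LeCun, 2025) recovers Gaussian latents with one common timescale up to rotation. Zhang et al. (2026) treat controlled dynamics under a spectral margin. Both bound the error by the excess loss, in regimes where every factor is more predictable than every nonlinear feature. We need no such margin. Proposition 8 of Anonymous (2026) allows general spectra, but its bound involves the linear-readout deficit, which is measured with labels and is not bounded there by the objective. DSReg (Zheng et al., 2026) pursues signed-permutation recovery with a different regularizer.

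**Recovery without invertibility.** Mikulasch & Zenke (2026) obtain affine recovery from an objective that combines distribution matching with mutual information, whose maximization supplies the information preservation. Objective (1) has no mutual-information term.

**Gaussian rigidity.** Newman (2026) conjectured, and Zheng & Zhou (2026) proved using Hardy's uncertainty principle, that an infinite exchangeable sequence with one Gaussian pair is Gaussian. The underlying extremality of the Gaussian is recorded by Jaming et al. (2008, Proposition 4.1). The first half of our Lemma 2 is the Zheng–Zhou result in our setting, and Proposition 1 is a short consequence of it. Tehranchi (2017) proves a related statement for functions of Brownian motion. These results describe exact solutions. Our main work is to compare the cost of a nonzero violation with its gain in prediction.

**Penalty arguments.** A quadratic form that is positive on the kernel of a penalty becomes positive once the penalty is weighted heavily enough. We follow this classical scheme (Hestenes, 1951; Debreu, 1952), using Young measures and limits of two-scale type (Allaire, 1992) to handle oscillating encoders.

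## 3 PRELIMINARIES

**Dynamics.** As in Anonymous (2026), the state pair is

$$Z\sim\gamma_n:=\mathcal N(0,I_n),\qquad Z'=\Lambda Z+(I-\Lambda^2)^{1/2}\eta,\qquad \Lambda=\mathrm{diag}(\rho_1,\dots,\rho_n), \tag{3}$$

with $\eta\sim\gamma_n$ independent of $Z$ and $1>\rho_1\ge\dots\ge\rho_n>0$. An *encoder* is a map $h\in L^2(\gamma_n)^d$, the composition of the observation map with the network. Put $y=h(Z)$, $y'=h(Z')$ and $u=(y,y')$. Set

$$m=\min(n,d),\qquad \rho_i=0\ \text{ for } i>n,\qquad \Delta=\min_{i\le m}(\rho_i-\rho_{i+1}).$$

The fitted predictor coefficient is $p_j=\mathbb E[y_jy_j']/\mathbb E[y_j^2]$, with $0/0=0$ throughout.

**Regularizer.** Let $\mu=\mathbb Ey$ and $C=\mathrm{Cov}(y)$. For $\omega\in\mathbb R^{2d}$ define

$$D_h(\omega)=\mathbb E\,e^{i\omega\cdot(u-\mathbb Eu)}-e^{-\omega^\top\mathrm{Cov}(u)\omega/2}.$$

Then PairSIGReg is

$$\mathcal R_{\rm Pair}(h)=2|\mu|^2+2\|C-I\|_F^2+G(h),\qquad G(h)=\int|D_h|^2\,d\nu. \tag{4}$$

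The finite measure $\nu$ is the law of a slice direction times a frequency, multiplied by any positive pair weight.

**Recovery error.** A soft whitening penalty shrinks each coordinate slightly. For $\lambda\ge1$ and $j\le d$, let

$$a_j=1-\rho_j^2,\qquad s_j=\sqrt{1-\frac{a_j}{4\lambda}},\qquad S=\mathrm{diag}(s_j),\qquad J_\lambda^\star=\sum_{j\le d}\Big(a_j-\frac{a_j^2}{8\lambda}\Big).$$

A *relabeling* of $h$ permutes its coordinates and changes their signs. Define

$$\mathrm{err}(h)^2=\min_{\text{relabelings}}\Big\{\sum_{j\le m}\|h_j-s_jz_j\|_{L^2}^2+\sum_{m<j\le d}p_j^2\Big\}. \tag{5}$$

The second sum is present only when $d>n$. It measures how predictable the spare coordinates are.

## 4 RECOVERY FROM THE PENALIZED OBJECTIVE

### 4.1 The zero set

We first remove information preservation from the hard-constrained problem.

**Proposition 1** (Zero set). *Let $\nu$ have full support. Then $\mathcal R_{\rm Pair}(h)=0$ if and only if $h(z)=Qz$ a.e. with $QQ^\top=I_d$. If $d\le n$ and $\Delta>0$, the minimizers of $L_{\rm AP}$ on this set are the relabelings of $(z_1,\dots,z_d)$.*

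In particular, the hard constraint is infeasible when $d>n$. It is also unstable: a rapidly oscillating function imitates fresh Gaussian noise, so an encoder can have a tiny regularizer and be far from every linear map.

### 4.2 Exact recovery at finite weight

For wide encoders we use the tail condition

$$\nu(d\omega)\ \ge\ c_0\,e^{-|\omega|/c_0}\,d\omega\quad\text{for some }c_0>0. \tag{6}$$

It holds, for example, for uniform slice directions with Laplace-distributed frequencies.

**Theorem 1** (Global identification at finite weight). *Assume (3) and $\Delta>0$. Let $\nu$ have full support and, if $d>n$, satisfy (6). There is a finite $\lambda_0=\lambda_0(\rho,d,\nu)$ such that, for every $\lambda\ge\lambda_0$, we have $\inf J_\lambda=J_\lambda^\star$ and (2) holds for every $h\in L^2(\gamma_n)^d$. In particular:*

*(a) If $d\le n$, the global minimizers of $J_\lambda$ are exactly the relabelings of $(s_1z_1,\dots,s_dz_d)$. Their fitted coefficients are $\rho_1,\dots,\rho_d$.*

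*(b) If $d>n$, the infimum is not attained. Along every minimizing sequence, after relabeling, $h_j\to s_jz_j$ in $L^2$ for $j\le n$, and $p_j\to0$ for $j>n$.*

Since $s_j^2\ge3/4$, every encoder then satisfies, after relabeling,

$$\sum_{j\le m}\big(1-\mathrm{corr}(y_j,Z_j)^2\big)\le\frac{7}{\Delta^2}\big(J_\lambda(h)-J_\lambda^\star\big).$$

The proof has a global and a local step. Globally, encoders whose regularizer tends to zero have linear weak limits. The part lost in the limit is unpredictable, so the loss penalizes it, and any violation of (2) must have small error. Locally, we expand the regularizer to first order and show that it detects every nonlinear function of the retained factors. The perturbations that it can miss all increase the loss. With spare coordinates there is no limiting encoder to expand around, and we instead test the pair law against functions divided by the transition density.

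### 4.3 Finitely many slices

Write $B(\omega,r)$ for the open ball of radius $r$.

**Theorem 2** (Finitely many tests). *Assume (3), $d\le n$ and $\Delta>0$. There is an integer $R=R(\rho,d)$ such that the conclusions of Theorem 1 hold for every pair $(\lambda,\nu)$ with*

$$\lambda\ge R\qquad\text{and}\qquad \lambda\,\nu\big(B(\omega,1/R)\big)\ge R\quad\text{for all }|\omega|\le R.$$

Thus $\nu$ may be uniform on a sufficiently fine and large finite grid. The regularizer then involves only finitely many expectations, and the minimizers over all of $L^2$ are still exactly the scaled factors.

### 4.4 Limits of the guarantee

**Proposition 2** (The constant and the weight). *Let $2\le d\le n$, $\Delta>0$ and $\lambda\ge1$.*

*(i) If $\Delta=\rho_i-\rho_{i+1}$ for some $i<d$, then for all large $\lambda$, (2) fails when $\Delta^2/5$ is replaced by a fixed constant above $\Delta^2$.*

*(ii) Let $L\ge2$ be an integer with $\rho_1^L>\rho_d$. Let $\nu$ be rotation invariant with $M_L=\int|\omega|^{2L+2}d\nu\in(0,\infty)$. If $(s_1z_1,\dots,s_dz_d)$ is a local minimizer of $J_\lambda$, then*

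$$\lambda\ \ge\ \frac{\rho_d(\rho_1^L-\rho_d)}{2^L(L+1)(L+2)\,M_L}\;d(d+1)\cdots(d+L).$$

For $\rho_1=0.95$ and $\rho_d=0.70$ one may take $L=6$. With uniform slices and a fixed frequency law, the necessary weight then grows at least like $d^7$.

## 5 CONCLUSION

At a sufficiently large finite weight, the AP-JEPA objective itself forces the encoder to keep the factors and give each its own coordinate, and its excess value bounds the recovery error. The results concern population objectives under the Gaussian dynamics (3), and they make no claim about gradient descent. We have no explicit upper bound on $\lambda_0$ or $R$, and we do not know whether wide encoders need (6).

## REFERENCES

G. Allaire. Homogenization and two-scale convergence. *SIAM J. Math. Anal.*, 23, 1992.

Anonymous. Breaking the rotation barrier in JEPA world models with anisotropic predictors. Submission to ICLR 2027, 2026.

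R. Balestriero and Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544, 2025.

H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.*, 41, 1936.

G. Debreu. Definite and semidefinite quadratic forms. *Econometrica*, 20, 1952.

G. H. Hardy. A theorem concerning Fourier transforms. *J. London Math. Soc.*, 8, 1933.

M. R. Hestenes. Applications of the theory of quadratic forms in Hilbert space to the calculus of variations. *Pacific J. Math.*, 1, 1951.

P. Jaming, M. Matolcsi and Sz. Gy. Révész. On the extremal rays of the cone of positive, positive definite functions. arXiv:0801.0941, 2008.

D. Klindt, Y. LeCun and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

F. A. Mikulasch and F. Zenke. Predictive self-supervised learning provably identifies stochastic signals under nuisance. arXiv:2609.37789, 2026.

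M. Newman. Rigidity of infinite exchangeable sequences with Gaussian marginals. arXiv:2606.18654, 2026.

M. R. Tehranchi. If $B$ and $f(B)$ are Brownian motions, then $f$ is affine. *Rocky Mountain J. Math.*, 47(3), 2017.

C. Wang and X. Gao. Resolving rotational ambiguity in JEPA world models with anisotropic predictors. arXiv:2612.24874, 2026.

X. Zhang, Y. Guan, B. Zhang, H. Li, Y.-Q. Zhang and S. E. Li. On the identifiability of controlled world models. arXiv:2607.22430, 2026.

Yujia Zheng, D. Klindt, R. Balestriero and B. Schölkopf. DSReg: Provably recovering individual world latents without reconstruction. arXiv:2610.09457, 2026.

Yushu Zheng and Q. Zhou. Gaussian rigidity for infinite exchangeable sequences. arXiv:2606.25976, 2026.

## A THEORETICAL RESULTS AND PROOFS

### A.1 Notation and the Excess Objective

Norms and inner products of functions are those of $L^2(\gamma_n)$, and $\rightharpoonup$ denotes weak convergence. Gaussian laws may be degenerate. The pair $(Z,Z')$ is exchangeable.

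By Mehler's formula, the operator $T\varphi(z)=\mathbb E[\varphi(Z')\mid Z=z]$ acts on the orthonormal Hermite basis by $T\mathrm{He}_\alpha=(\prod_i\rho_i^{\alpha_i})\mathrm{He}_\alpha$. Hence $T$ is self-adjoint, compact and injective, with $0\preceq T\preceq I$.

We use two classical theorems.

- **Hardy (1933).** Let $\sigma>0$. If $|f(x)|\le Ae^{-x^2/(4\sigma^2)}$ a.e. and $|\int f(x)e^{itx}dx|\le Ae^{-\sigma^2t^2}$ for all real $t$, then $f$ is a multiple of $e^{-x^2/(4\sigma^2)}$.
- **Cramér (1936).** If the sum of two independent real random variables is Gaussian, then each is Gaussian.

**Lemma 1** (Excess objective). *Put $b_j=\langle h_j,(\rho_j-T)h_j\rangle$. Then*

$$J_\lambda(h)-J_\lambda^\star=P(h)+\sum_{j\le d}\Big(2\rho_jb_j-\frac{b_j^2}{\|h_j\|^2}\Big), \tag{7}$$

*where*

$$P(h)=\sum_ja_j\mu_j^2+\lambda\big(2|\mu|^2+2\|C-S^2\|_F^2+G(h)\big).$$

*For $j\le m$ and $e_j=h_j-s_jz_j$, we have $b_j=\langle e_j,(\rho_j-T)e_j\rangle$, so $|b_j|\le\|e_j\|^2$. For $j>m$, we have $b_j=-p_j\|h_j\|^2$.*

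*Proof.* Coordinate $j$ contributes to $L_{\rm AP}$ the amount

$$\|h_j\|^2-\frac{(\rho_j\|h_j\|^2-b_j)^2}{\|h_j\|^2}=a_j(C_{jj}+\mu_j^2)+2\rho_jb_j-\frac{b_j^2}{\|h_j\|^2}.$$

Completing the square gives

$$a_jC_{jj}+2\lambda(C_{jj}-1)^2=a_j-\frac{a_j^2}{8\lambda}+2\lambda(C_{jj}-s_j^2)^2,$$

and summing proves (7). The last claims follow from $(\rho_j-T)z_j=0$ for $j\le m$, and from $\rho_j=0$ for $m<j\le d$. □

### A.2 Weak Limits of Pair-Gaussian Features

Limits of oscillating encoders are randomized, so we start with randomized features.

**Lemma 2** (Randomized features). *Let $\kappa$ be a Markov kernel from $\mathbb R^n$ to $\mathbb R$. Given $(Z,Z')$, draw $Y\sim\kappa(Z,\cdot)$ and $Y'\sim\kappa(Z',\cdot)$ independently. If $(Y,Y')$ is Gaussian, then $\varphi(z)=\mathbb E[Y\mid Z=z]$ is affine a.e.*

*Proof.* Realize $Z=\Theta+E$ and $Z'=\Theta+E'$, with independent $\Theta\sim\mathcal N(0,\Lambda)$ and $E,E'\sim\mathcal N(0,I-\Lambda)$. Let $f$ be the density of $E$. Given $\Theta=\theta$, the variables $Y,Y'$ are i.i.d. with law

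$$\pi_\theta=\int\kappa(z,\cdot)f(z-\theta)\,dz.$$

Its characteristic function $\Phi(t,\theta)$ is continuous in $\theta$.

*The conditional laws are Gaussian* (cf. Zheng & Zhou, 2026). By symmetry, $Y-Y'\sim\mathcal N(0,2\sigma^2)$ for some $\sigma\ge0$. For a Borel set $A$, the measure $\mathbb P(Y-Y'\in\cdot\,,\Theta\in A)$ is dominated by this law. Its Fourier transform satisfies

$$0\le\mathbb E\big[1_A(\Theta)|\Phi(t,\Theta)|^2\big]\le e^{-\sigma^2t^2}.$$

By Hardy's theorem, or trivially if $\sigma=0$, this transform equals $\mathbb P(\Theta\in A)e^{-\sigma^2t^2}$. Since $A$ is arbitrary and $\Theta$ has full support, $|\Phi(t,\theta)|^2=e^{-\sigma^2t^2}$ for all $t$ and $\theta$. Cramér's theorem now gives $\pi_\theta=\mathcal N(M(\theta),\sigma^2)$, where $M=\varphi*f$.

*The mean is affine.* The integral defining $M$ converges absolutely for every real $\theta$. Up to a Gaussian factor it is a Laplace transform, so $M$ extends to an entire function on $\mathbb C^n$. For real $t$, the function $\Phi(t,\cdot)$ is the convolution of $f$ with a function bounded by one. It is therefore entire, with

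$$|\Phi(t,\theta)|\le e^{q/2},\qquad q=(\mathrm{Im}\,\theta)^\top(I-\Lambda)^{-1}\mathrm{Im}\,\theta.$$

The identity $\Phi=e^{itM-\sigma^2t^2/2}$ extends to $\mathbb C^n$. Hence $\sigma^2t^2+2t\,\mathrm{Im}M+q\ge0$ for all real $t$, which gives $(\mathrm{Im}M)^2\le\sigma^2q$.

The harmonic function $\mathrm{Im}M$ thus grows at most linearly and is affine by Liouville's theorem. By the Cauchy–Riemann equations, $M$ is affine. Then $(\varphi-M)*f=0$, and uniqueness of the Laplace transform gives $\varphi=M$ a.e. □

**Lemma 3** (Weak limits). *If $\varphi_k\rightharpoonup\varphi$ in $L^2(\gamma_n)$ and $(\varphi_k(Z),\varphi_k(Z'))$ converges in law to a Gaussian vector, then $\varphi$ is affine.*

*Proof.* The sequence is bounded in $L^2$. Along a subsequence, $(Z,\varphi_k(Z))$ therefore converges in law to some $(Z,Y)$. Let $\kappa$ be the conditional law of $Y$, and put $\psi_t(z)=\mathbb E[e^{itY}\mid Z=z]$.

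Testing against bounded continuous functions of $z$ gives $e^{it\varphi_k}\rightharpoonup\psi_t$. By uniform integrability, it also gives $\varphi(Z)=\mathbb E[Y\mid Z]$. Since $T$ is compact,

$$\mathbb E\,e^{it\varphi_k(Z)+it'\varphi_k(Z')}=\int e^{it\varphi_k}\,T(e^{it'\varphi_k})\,d\gamma_n\ \longrightarrow\ \int\psi_t\,T\psi_{t'}\,d\gamma_n.$$

The limit is the characteristic function of the pair $(Y,Y')$ in Lemma 2. That pair is therefore Gaussian, and Lemma 2 applies. □

### A.3 Linear Contractions and the Zero Set (Proposition 1)

The next lemma is a quantitative form of the doubly stochastic and Abel summation arguments in Appendices B.3 and B.5 of Anonymous (2026).

**Lemma 4** (Contractions). *Let $A\in\mathbb R^{d\times n}$ satisfy $AA^\top\preceq I$. Put $r_j=\sum_i\rho_iA_{ji}^2$, and order the rows so that $r_1\ge\dots\ge r_d$. Then*

$$\sum_{j\le d}(\rho_j^2-r_j^2)\ \ge\ \frac{\Delta^2}{4}\Big[\sum_{j\le m}2(1-|A_{jj}|)+\sum_{m<j\le d}r_j^2\Big].$$

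*Proof.* If $d>n$, pad $A$ with zero columns. The matrix $(A_{ji}^2)$ has row and column sums at most one. Let $\delta_l=l-\sum_{i,j\le l}A_{ji}^2\ge0$, with $\delta_0=0$.

Fix $l\le d$ and put $c_i=\sum_{j\le l}A_{ji}^2\in[0,1]$. Then $\sum_{i>l}c_i\le\delta_l=\sum_{i\le l}(1-c_i)$, so

$$\sum_{j\le l}(\rho_j-r_j)=\sum_{i\le l}\rho_i(1-c_i)-\sum_{i>l}\rho_ic_i\ \ge\ (\rho_l-\rho_{l+1})\delta_l.$$

Put $w_j=\rho_j+r_j$ for $j\le d$, and $w_{d+1}=0$. Then $w_l-w_{l+1}\ge\rho_l-\rho_{l+1}$, and Abel summation gives

$$\sum_{j\le d}(\rho_j^2-r_j^2)=\sum_{l\le d}(w_l-w_{l+1})\sum_{j\le l}(\rho_j-r_j)\ \ge\ \Delta^2\sum_{l\le m}\delta_l.$$

Each of $\sum_{i<l}A_{li}^2$ and $\sum_{j<l}A_{jl}^2$ is at most $\delta_{l-1}$. Expanding $\delta_l-\delta_{l-1}$ therefore gives

$$1-|A_{ll}|\le1-A_{ll}^2\le\delta_l+\delta_{l-1}.$$

If $d>n$, we also have $\sum_{j>n}r_j^2\le\sum_{j>n}\sum_iA_{ji}^2\le\delta_n$. The bracket in the statement is thus at most $4\sum_{l\le m}\delta_l$. □

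*Proof of Proposition 1.* If $\mathcal R_{\rm Pair}(h)=0$, the continuous function $D_h$ vanishes everywhere, so $u$ is Gaussian. By Lemma 2 each $h_j$ is affine. The moment terms then give $h=Qz$ with $QQ^\top=I$, and the converse is immediate. On this set $L_{\rm AP}=d-\sum_jr_j^2$, so Lemma 4 with $A=Q$ identifies the minimizers. □

### A.4 Localization of Counterexamples

Assume $\Delta>0$ and put $c=\Delta^2/5$. Call $(\lambda_k,\nu_k,h_k)$ a *violating sequence* if $\lambda_k\to\infty$ and the following two conditions hold.

- **(V1)** With $\varepsilon_k=\mathrm{err}(h_k)$, we have $J_{\lambda_k}(h_k)-J^\star_{\lambda_k}<c\,\varepsilon_k^2$.
- **(V2)** For every $\omega$ there are radii $t_k\to0$ with $\lambda_k\nu_k(B(\omega,t_k))\to\infty$.

A function cannot exceed its average everywhere on a ball. So (V2) gives, for any $\tau_k>0$,

$$\lambda_kG(h_k)=O(\tau_k^2)\ \Longrightarrow\ \text{for every }\omega\text{ there are }\omega_k\to\omega\text{ with }D_{h_k}(\omega_k)=o(\tau_k). \tag{8}$$

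From now on we pass to subsequences freely and usually omit $k$.

**Lemma 5** (Localization). *Every violating sequence has a subsequence along which $\varepsilon\to0$, $\|h_j\|\to1$ for all $j$, and $y$ converges in law to $\gamma_d$.*

*Proof.* We have $\varepsilon^2\le2\|h\|^2+2d$ and $\|h\|^2=|\mu|^2+\mathrm{tr}\,C\le2d+\mathcal R_{\rm Pair}$. By (V1),

$$\lambda\mathcal R_{\rm Pair}\le d+c\,(6d+2\mathcal R_{\rm Pair}).$$

Thus $\lambda\mathcal R_{\rm Pair}=O(1)$, which gives $\mu\to0$ and $C\to I$.

Take a subsequence along which $h$ converges weakly and $\mathrm{Cov}(u)$ converges. The functions $D_h$ are uniformly Lipschitz because second moments are bounded. By (8) with $\tau_k=1$, they tend to zero pointwise. Hence $u$ converges in law to a centered Gaussian, and $y$ to $\gamma_d$.

By Lemma 3, $h\rightharpoonup Az$ for some matrix $A$, and lower semicontinuity of the norm gives $AA^\top\preceq I$. Compactness of $T$ gives $p_j\to r_j$, with $r_j$ as in Lemma 4. Also,

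$$\|\pm h_j-s_iz_i\|^2\to2(1\mp A_{ji}).$$

So $\varepsilon^2$ converges to a number $\varepsilon_\infty^2$ that is at most the bracket in Lemma 4. Since $J_\lambda\ge L_{\rm AP}$,

$$c\,\varepsilon_\infty^2\ \ge\ \lim\,(L_{\rm AP}-J_\lambda^\star)=\sum_{j\le d}(\rho_j^2-r_j^2)\ \ge\ \frac{\Delta^2}{4}\varepsilon_\infty^2.$$

As $c<\Delta^2/4$, this forces $\varepsilon_\infty=0$. □

Along a further subsequence, one relabeling attains the minimum in (5) for all $k$. Apply it to $h$ and to both halves of the frequency vector. This preserves (V1), (V2) and (6). With $e=(e_1,\dots,e_m)$ as in Lemma 1,

$$\varepsilon^2=\|e\|^2+\sum_{m<j\le d}p_j^2.$$

If $\varepsilon=0$, then (7) and (V1) would give $P<0$, so $\varepsilon>0$. The sum in (7) is $O(\varepsilon^2)$, and hence so is $P$. Therefore

$$\mu=o(\varepsilon),\qquad C-S^2=o(\varepsilon),\qquad \lambda G=O(\varepsilon^2). \tag{9}$$

Put $v_k=e/\varepsilon$ and pass to a weak limit $v_k\rightharpoonup v$. Write $Z_{\le m}=(Z_1,\dots,Z_m)$ and $B=\mathbb E[v(Z)Z_{\le m}^\top]$. The leading $m\times m$ block of $C-S^2$ is $\varepsilon(B+B^\top)+o(\varepsilon)$. By (9),

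$$\mathbb Ev(Z)=0,\qquad B+B^\top=0. \tag{10}$$

### A.5 First-Order Rigidity

**Lemma 6** (What the penalty detects). *In the setting above, suppose that either $d\le n$, or $d>n$ and all $\nu_k$ satisfy (6) with one constant. Then*

$$\mathbb E[v(Z)\mid Z_{\le m}]=BZ_{\le m},\qquad p_j=o(\varepsilon)\quad(m<j\le d).$$

#### A.5.1 Proof for $d\le n$

Fix $\omega=(\xi,\xi')$, and take $\omega_k\to\omega$ from (8) with $\tau_k=\varepsilon_k$. Splitting $h=Sz_{\le d}+\varepsilon v_k$ gives

$$\omega_k\cdot(u-\mathbb Eu)=X_k+\varepsilon\beta_k,$$

where $X_k$ is a centered Gaussian. In $L^2$ of the pair $(Z,Z')$,

$$X_k\to X=\xi\cdot Z_{\le d}+\xi'\cdot Z'_{\le d},\qquad \beta_k\rightharpoonup\beta_v=\xi\cdot v(Z)+\xi'\cdot v(Z').$$

On $L^2$, the functionals $U\mapsto\mathbb Ee^{iU}$ and $U\mapsto e^{-\mathbb EU^2/2}$ have uniformly bounded second directional derivatives. Hence

$$D_h(\omega_k)=\varepsilon\Big(i\,\mathbb E[\beta_ke^{iX_k}]+\mathbb E[\beta_kX_k]\,\mathbb Ee^{iX_k}\Big)+O(\varepsilon^2\mathbb E\beta_k^2). \tag{11}$$

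Dividing by $\varepsilon$ and taking limits gives, for all $\xi,\xi'$,

$$i\,\mathbb E[\beta_ve^{iX}]+\mathbb E[\beta_vX]\,\mathbb Ee^{iX}=0. \tag{12}$$

Because different factors are independent, the left side depends on $v$ only through $\mathbb E[v\mid Z_{\le d}]$. By Gaussian integration by parts, it vanishes for linear $v$. So (12) also holds with $v$ replaced by

$$w=\mathbb E[v\mid Z_{\le d}]-BZ_{\le d},$$

which is orthogonal to all affine functions. For the rest of this case, restrict $Z$, $Z'$ and $\Lambda$ to their first $d$ coordinates.

Both $\mathbb E[X\mid Z]$ and $\mathbb E[X\mid Z']$ are linear, so $\mathbb E[\beta_wX]=0$. Define the smooth function

$$F(q)=e^{|q|^2/2}\,\mathbb E[w(Z)e^{iq\cdot Z}].$$

It satisfies $F(0)=0$ and $\nabla F(0)=0$. Conditioning on $Z$ gives $\mathbb E[w(Z)e^{iX}]=F(\xi+\Lambda\xi')\,\mathbb Ee^{iX}$, and the same holds with the two times exchanged.

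The change of variables $q=\xi+\Lambda\xi'$, $q'=\xi'+\Lambda\xi$ is invertible. It turns (12) into

$$(q-\Lambda q')^\top(I-\Lambda^2)^{-1}F(q)+(q'-\Lambda q)^\top(I-\Lambda^2)^{-1}F(q')=0.$$

Differentiating in $q'$ at $q'=0$ leaves $\Lambda(I-\Lambda^2)^{-1}F(q)=0$. Hence $F\equiv0$, and $w=0$ by Fourier uniqueness. □

#### A.5.2 Proof for $d>n$

**Normalization.** Write $\tilde y=S^{-1}(y-\mu)=(x,\zeta)\in\mathbb R^n\times\mathbb R^{d-n}$. Then $x=Z+\tilde e(Z)$, with $\|\tilde e\|\le2\varepsilon$ and $\tilde e/\varepsilon\rightharpoonup v$. By (9), $\mathrm{Cov}(\tilde y)=I+o(\varepsilon)$. By Lemma 5, $(Z,\zeta)$ converges in law to $\gamma_d$.

Let $K=\mathbb E[\tilde y\tilde y'^\top]$, which is symmetric and positive semidefinite, and let $K_0=\mathrm{diag}(\Lambda,0)$. Each block of $K-K_0$ is $O(\varepsilon)$:

- For the $xx$ block, this follows from $\|\tilde e\|\le2\varepsilon$.
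- For the mixed block, $\mathbb E[x'\zeta^\top]=\Lambda\mathbb E[Z\zeta^\top]+O(\varepsilon)=\Lambda\mathbb E[x\zeta^\top]+O(\varepsilon)=O(\varepsilon)$.
- The $\zeta\zeta$ block is positive semidefinite, with diagonal $(p_j\|h_j\|^2-\mu_j^2)/s_j^2=O(\varepsilon)$.

Pass to a limit $(K-K_0)/\varepsilon\to H$. Then $p_j/\varepsilon\to H_{jj}$ for $j>n$.

Write $\gamma(\varphi)=\int\varphi\,d\gamma_d$. For bounded continuous $\varphi$ on $\mathbb R^d$, Cauchy–Schwarz gives

$$\limsup\big|\mathbb E[\varphi(Z,\zeta)\tilde e]\big|/\varepsilon\le2\gamma(\varphi^2)^{1/2}.$$

A diagonal argument over a countable $L^2$-dense family, followed by the Riesz representation theorem, gives $\bar v\in L^2(\gamma_d)^n$ with

$$\mathbb E[\varphi(Z,\zeta)\tilde e]/\varepsilon\to\gamma(\varphi\bar v)\quad\text{for all such }\varphi.$$

Taking $\varphi$ independent of $\zeta$ shows that $v(x)=\int\bar v(x,\zeta)\,d\gamma_{d-n}(\zeta)$. It remains to prove that $\bar v$ is affine and that $H_{jj}=0$ for $j>n$.

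**Test functions.** Put $N=\Lambda(I-\Lambda^2)^{-1}$. The density of $(Z,Z')$ relative to $\gamma_n\otimes\gamma_n$ is

$$\Omega(x,x')=\text{const}\cdot\exp\big(x^\top Nx'-\tfrac12x^\top\Lambda Nx-\tfrac12x'^\top\Lambda Nx'\big).$$

Write $w=(x,\zeta)$ for a point of $\mathbb R^d$, and fix $c_1>\|N\|_{\rm op}$. Let $\mathcal G$ be the space of real polynomials times $e^{-c_1|w|^2}$, which is dense in $L^2(\gamma_d)$. For $\varphi,\psi\in\mathcal G$, set

$$\Psi(w,w')=\varphi(w)\psi(w')/\Omega(x,x').$$

Both $\Psi$ and its Fourier transform are polynomials times decaying Gaussians. Let $U$ be the centered Gaussian vector with the covariance of $(\tilde y,\tilde y')$. Fourier inversion, Cauchy–Schwarz, (6) and (9) give

$$\mathbb E\Psi(\tilde y,\tilde y')-\mathbb E\Psi(U)=O(\sqrt G)=o(\varepsilon). \tag{13}$$

The constant is uniform in $k$ because $\tfrac12I\preceq S\preceq I$.

**The encoder side.** Expand $\Psi$ to first order in $(x,x')$ about $(Z,Z')$, keeping $\zeta,\zeta'$ fixed. Its Hessian is bounded, so the expected remainder is $O(\varepsilon^2)$. The remaining terms factorize, because

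$$\mathbb E\big[f_1(Z)f_2(Z')/\Omega(Z,Z')\big]=\mathbb Ef_1(Z)\,\mathbb Ef_2(Z).$$

Evaluate $\varphi$ and $\psi$ at $(Z,\zeta)$, and put

$$\ell(\varphi)=\mathbb E\varphi+\mathbb E\big[\tilde e\cdot(\nabla_x\varphi+\varphi\,\Lambda NZ)\big].$$

Since $\nabla_x(1/\Omega)=(\Lambda Nx-Nx')/\Omega$, we obtain

$$\mathbb E\Psi(\tilde y,\tilde y')=\ell(\varphi)\ell(\psi)-\mathbb E[\varphi\tilde e]^\top N\,\mathbb E[\psi Z]-\mathbb E[\psi\tilde e]^\top N\,\mathbb E[\varphi Z]+O(\varepsilon^2). \tag{14}$$

**The Gaussian side.** Replacing the marginal covariances of $U$ by $I$ changes $\mathbb E\Psi(U)$ by $o(\varepsilon)$. The density of the resulting law relative to $\gamma_d\otimes\gamma_d$ has the same form as $\Omega$, with $K$ in place of $\Lambda$. At $K=K_0$ it equals $\Omega$. Differentiating under the integral gives

$$\mathbb E\Psi(U)=\gamma(\varphi)\gamma(\psi)+\varepsilon\big[\gamma(\Pi\varphi)\gamma(\psi)+\gamma(\varphi)\gamma(\Pi\psi)+\gamma(\varphi w)^\top\tilde H\,\gamma(\psi w)\big]+o(\varepsilon). \tag{15}$$

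Here $\Pi$ is a quadratic polynomial, and $\tilde H$ is the derivative of $K(I-K^2)^{-1}=K+K^3+\cdots$ at $K_0$ in the direction $H$. Since $K_0$ annihilates the spare coordinates, $\tilde H_{jj}=H_{jj}$ for $j>n$.

**Comparison.** Equations (13)–(15) first give

$$\ell(\varphi)\ell(\psi)=\gamma(\varphi)\gamma(\psi)+O(\varepsilon).$$

For $\psi=e^{-c_1|w|^2}$ we have $\ell(\psi)\to\gamma(\psi)>0$. Hence $\gamma(\varphi)=0$ implies $\ell(\varphi)=O(\varepsilon)$.

Now let $\gamma(\varphi)=\gamma(\psi)=0$, so that $\ell(\varphi)\ell(\psi)=O(\varepsilon^2)$. Dividing (13) by $\varepsilon$ and taking limits gives

$$\gamma(\varphi w)^\top\tilde H\,\gamma(\psi w)+\gamma(\varphi\bar v)^\top N\,\gamma(\psi x)+\gamma(\psi\bar v)^\top N\,\gamma(\varphi x)=0.$$

By density, this holds for all mean-zero $\varphi,\psi\in L^2(\gamma_d)$.

Taking $\varphi=\psi=w_j$ with $j>n$ gives $H_{jj}=0$. Taking $\psi=x_i$ and $\varphi$ any Hermite polynomial of degree at least two gives $N_{ii}\,\gamma(\varphi\bar v_i)=0$. Since $N_{ii}>0$, the function $\bar v$ is affine. So is $v$, and (10) gives $v=Bz$. □

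### A.6 Exact Recovery (Theorems 1 and 2)

**No violating sequence satisfies the hypotheses of Lemma 6.** Suppose that one does. By Lemma 6, $\|v_k\|\to1$ and $\sum_jb_j^2/\|h_j\|^2=o(\varepsilon^2)$. Define

$$\mathcal Q(f)=2\sum_{j\le m}\rho_j\langle f_j,(\rho_j-T)f_j\rangle.$$

Dropping $P\ge0$ from (7) and using (V1) gives $\limsup\mathcal Q(v_k)\le c$.

By Lemma 6, $v=Bz_{\le m}+v^\perp$, where every Hermite mode of $v^\perp$ involves some $z_i$ with $i>m$. The two parts lie in orthogonal $T$-invariant subspaces. Since $B$ is antisymmetric,

$$\mathcal Q(Bz_{\le m})=2\sum_{i,j}\rho_j(\rho_j-\rho_i)B_{ji}^2=\sum_{i,j}(\rho_j-\rho_i)^2B_{ji}^2\ \ge\ \Delta^2\|B\|_F^2.$$

On the second subspace $T\preceq\rho_{m+1}I$, so $\mathcal Q(v^\perp)\ge2\Delta^2\|v^\perp\|^2$. Thus $\mathcal Q(v)\ge\Delta^2\|v\|^2$.

Finally, $v_k-v\rightharpoonup0$ and $T$ is compact, so

$$\mathcal Q(v_k)=\mathcal Q(v)+2\sum_{j\le m}\rho_j^2\|v_{k,j}-v_j\|^2+o(1)\ \ge\ \Delta^2\big(\|v\|^2+\|v_k-v\|^2\big)+o(1).$$

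The right side tends to $\Delta^2>c$, a contradiction.

**The lower bound.** We claim that $J_\lambda-J_\lambda^\star\ge c\,\mathrm{err}^2$ under the hypotheses of either theorem. If this failed for arbitrarily large $\lambda$ in Theorem 1, we would obtain a violating sequence with $\nu_k=\nu$. Condition (V2) holds by full support, with radii that shrink slowly enough. If it failed for every $R$ in Theorem 2, taking $R=k$ would give a violating sequence with radii $1/k$. Both are impossible.

**The infimum for $d\le n$.** By (7), $J_\lambda=J_\lambda^\star$ at $Sz_{\le d}$. The same holds at its relabelings, since $G$ vanishes on all linear maps and the other terms are invariant. This proves Theorem 1(a) and Theorem 2.

**The infimum for $d>n$.** Let $F:\mathbb R\to\mathbb R^{d-n}$ be a 1-periodic Borel map that sends the uniform law on $[0,1)$ to $\gamma_{d-n}$. For fixed $\lambda$, put

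$$h^{(k)}(z)=S\big(z,F(kz_1)\big).$$

The density of $kZ_1\bmod1$ tends to one uniformly. Moreover, $f(kz_1)\rightharpoonup\int_0^1f$ for every 1-periodic $f\in L^2[0,1]$. This follows from the Riemann–Lebesgue lemma for trigonometric polynomials, and then by density.

Apply these facts to $F$ and to $e^{i\xi\cdot F}$, and use compactness of $T$. We obtain $\mu\to0$, $C\to S^2$ and $b_j\to0$. The covariance and characteristic function of $u$ converge to those of the Gaussian pair in which the spare coordinates are replaced by independent noise. Thus $D_{h^{(k)}}\to0$ pointwise, and $G\to0$ by bounded convergence. By (7), $J_\lambda(h^{(k)})\to J_\lambda^\star$.

A minimizer would have $\mathrm{err}=0$. Since $T$ is positive definite, its spare coordinates would vanish. Then $C\ne S^2$, and (7) would give $J_\lambda>J_\lambda^\star$. So the infimum is not attained, and the rest of Theorem 1(b) follows from (2). □

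### A.7 The Constant and the Weight (Proposition 2)

*Proof of (i).* Rotate $(z_i,z_{i+1})$ by a small angle $\theta$ and then apply $S$. This encoder has $P=0$, $b_i=s_i^2\Delta\sin^2\theta$ and $b_{i+1}=-s_{i+1}^2\Delta\sin^2\theta$. Hence

$$J_\lambda-J_\lambda^\star=2\Delta(\rho_is_i^2-\rho_{i+1}s_{i+1}^2)\theta^2+O(\theta^4),\qquad \mathrm{err}^2=(s_i^2+s_{i+1}^2)\theta^2+O(\theta^4).$$

Their ratio tends to $\Delta^2$ as $\theta\to0$ and then $\lambda\to\infty$. In the setting of Theorems 1 and 2, $J_\lambda^\star=\inf J_\lambda$, so no larger constant works in (2). □

*Proof of (ii).* Replace the last coordinate by $s_d(z_d\cos\theta+\mathrm{He}_L(z_1)\sin\theta)$. The mean and covariance do not change, so (7) gives

$$J_\lambda-J_\lambda^\star=\lambda G-2s_d^2\rho_d(\rho_1^L-\rho_d)\theta^2+O(\theta^4).$$

For $\omega=(\xi,\xi')$, put

$$X=\xi\cdot SZ_{\le d}+\xi'\cdot SZ'_{\le d},\qquad \beta=s_d\big(\xi_d\mathrm{He}_L(Z_1)+\xi_d'\mathrm{He}_L(Z_1')\big).$$

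Here $\mathbb E[\beta X]=0$, and linear perturbations contribute nothing at first order. The expansion (11) therefore gives

$$D_h(\omega)=i\sin\theta\;\mathbb E[\beta e^{iX}]+O(\theta^2|\omega|^2).$$

Conditioning on $Z$ gives $|\mathbb E[\mathrm{He}_L(Z_1)e^{iX}]|\le|\xi_1+\rho_1\xi_1'|^L/\sqrt{L!}$, and similarly for $Z_1'$. With $r^2=\xi_1^2+\xi_1'^2+\xi_d^2+\xi_d'^2$, it follows that

$$|\mathbb E[\beta e^{iX}]|^2\le s_d^2\,(2r^2)^{L+1}/L!.$$

By rotation invariance in $\mathbb R^{2d}$,

$$\int r^{2L+2}d\nu=\frac{(L+2)!\,M_L}{d(d+1)\cdots(d+L)}.$$

Hence

$$G\le s_d^2\,\frac{2^{L+1}(L+1)(L+2)M_L}{d(d+1)\cdots(d+L)}\,\theta^2+O(|\theta|^3).$$

Local minimality requires $J_\lambda-J_\lambda^\star\ge0$ for small $\theta$, which gives the stated bound. □
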